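# MINIMAXITY OF THE METHOD OF REGULARIZATION AMONG NONLINEAR PLUG-IN ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Short Title: REGULARIZATION AND NONLINEAR ESTIMATORS

## SUMMARY

The mean of a Gaussian process with known covariance is a linear image of a parameter lying in a known ellipsoid. Li showed that the regularized estimate, plugged into any bounded linear functional, is minimax among linear estimators under squared loss. We compare it with all plug-in estimators, linear or not. Unless the model is finite dimensional and identifiable, no other plug-in estimator has as small a maximum risk for every functional. On an $n$-dimensional space of functionals, none reduces all the maximum risks by a fraction exceeding $6/\sqrt n$. The largest attainable fraction, over all models, is asymptotic to $c^*/\sqrt n$, where $c^*$ is given by a one-dimensional variational problem. A fixed fraction can be gained on only an exponentially small proportion of the functionals in such a space.

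KEY WORDS AND PHRASES: Ibragimov–Khas'minskii constant, method of regularization, minimaxity, nonlinear estimators, plug-in estimators, smoothing splines.

AMS Subject Classification: Primary 62C20; Secondary 62G08, 60G35.

## 1 Introduction

Let $Y(t)=f(t)+\varepsilon_t$ be observed on $[0,1]$, or at finitely many points of it, and let it be known that $\int_0^1 f''(t)^2dt\le\delta^2$. The method of regularization (MOR) adds the penalty $\delta^{-2}\int f''^2$ to the generalized least squares criterion and estimates $f$ by the minimizer $\hat f$. Li (1982), extending Speckman (1979), proved that $\ell(\hat f)$ is the minimax linear estimator of $\ell(f)$ for every bounded linear functional $\ell$. Thus one curve serves for values, slopes, integrals and contrasts at once. Its competitors, however, are required to be linear in the data.

For Gaussian errors and a single functional, the cost of this requirement is well understood. Sacks and Strawderman (1982) showed that minimax linear estimators can be improved by nonlinear ones. By the work of Ibragimov and Khas'minskii (1984), Donoho, Liu and MacGibbon (1990) and Donoho (1994), the improvement is at most one fifth of the maximum risk, and nearly that much can occur. For a single quadratic loss in many dimensions, Pinsker (1980) obtained asymptotic minimaxity of linear estimators. Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024) obtained minimaxity up to logarithmic or constant factors. Those estimators are tuned to the loss, and they are in general different from $\hat f$.

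These results leave open whether some nonlinear *curve* $\tilde f$ improves on $\hat f$ for all functionals together. Questions of this plug-in type were studied asymptotically by Bickel and Ritov (2003). For unrestricted location parameters, simultaneous improvement under many quadratic losses was studied by Brown (1975).

In Section 2 we answer the question in Li's general model, with Gaussian errors and a nontrivial constraint. *Unless the model is finite dimensional and identifiable, the MOR is the only plug-in estimator, linear or not, that attains Li's risk bound for every functional* (Theorem 2.1). This covers the problem above and ordinary smoothing splines. In the excepted case the MOR can always be improved.

We then measure how quickly the nonlinear advantage disappears. For plug-in estimators on an $n$-dimensional space of functionals, the fraction $1/5$ can be replaced by $6/\sqrt n$, whatever the model. We also determine the sharp asymptotic constant (Theorem 2.2). Finally, a fixed gain is confined to an exponentially small proportion of the functionals. This remains true for estimators built linearly from a small multiple of $n^3$ arbitrary statistics, and the exponent 3 cannot be raised (Theorem 2.3).

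The proofs start from the hardest one-dimensional subproblems of Donoho (1994). On such a subproblem, any gain must come from Hermite polynomials of degree at least three in one direction. These polynomials are nearly orthogonal for different directions, and a plug-in estimator cannot correlate with many of them. The dimension count we use for this step is of the kind familiar from Barron (1993) and Ghorbani, Mei, Misiakiewicz and Montanari (2021).

## 2 Main Result

Let $H_1,H_2$ be real separable Hilbert spaces. Let $\varepsilon$ be a mean zero Gaussian process whose reproducing kernel Hilbert space $H_3$ is separable, with inner product $(\cdot,\cdot)$. We observe

$$Y=Af+\sigma\varepsilon,\qquad f\in H_1,\quad \|Tf\|\le\delta, \tag{2.1}$$

where $\sigma,\delta>0$ are known and $A:H_1\to H_3$ is bounded and linear. We assume throughout that

(2.2) $T\ne0$ is a bounded linear map of $H_1$ onto $H_2$ with finite dimensional null space, and $Af=0$, $Tf=0$ hold together only for $f=0$.

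For $e\in H_3$, the linear statistic $(e,Y)$ is normal with mean $(e,Af)$ and variance $\sigma^2\|e\|^2$. The laws $P_f$ of $Y$ are mutually absolutely continuous, so "almost surely" has the same meaning for all $f$.

For a statistic $V$, possibly randomized, and $\ell\in H_1$, put

$$r(V,\ell)=\sup_{\|Tf\|\le\delta}E_f\big(V-\langle\ell,f\rangle_1\big)^2 .$$

By Lemma 2.1 and Theorem 2.2 of Li (1982), the operator $Q=(\sigma^2/\delta^2)T^*T+A^*A$ has a bounded inverse, and the linear statistic minimizing $r(\cdot,\ell)$ is the MOR estimator $\hat U_\ell=(AQ^{-1}\ell,Y)$. Its maximum risk is

$$r_0(\ell)=\sigma^2\langle\ell,Q^{-1}\ell\rangle_1 .$$

A *plug-in estimator* on a linear subspace $\mathcal L\subset H_1$ is a family of statistics $U_\ell$, $\ell\in\mathcal L$, such that $U_{a\ell+b\ell'}=aU_\ell+bU_{\ell'}$ almost surely for each $a,b,\ell,\ell'$. The dependence on $Y$ is arbitrary. Every estimator $\tilde f$ of $f$ gives such a family, namely $U_\ell=\langle\ell,\tilde f\rangle_1$.

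In the lemmas and proofs we rescale so that $\sigma=\delta=1$, and we give $H_1$ the equivalent inner product

$$[x,f]=\langle Tx,Tf\rangle_2+(Ax,Af),\qquad \|x\|^2=[x,x].$$

We label the functional $\ell$ by $x=Q^{-1}\ell$, so that $\langle\ell,f\rangle_1=[x,f]$. Then

$$\hat U_x=(Ax,Y),\qquad \hat U_x-[x,f]=(Ax,\varepsilon)-\langle Tx,Tf\rangle_2,\qquad r_0(x)=\|x\|^2. \tag{2.3}$$

Two vectors are *doubly orthogonal* if their images under $T$ are orthogonal and so are their images under $A$. Every finite dimensional subspace has a doubly orthogonal basis. We write $\|\cdot\|_0$ for the norm of $L^2(P_0)$ and $|\cdot|$ for the Euclidean norm.

For $h\in H_3$ let $L_h=\exp\{(h,Y)-\|h\|^2/2\}$, so that $dP_f/dP_0=L_{Af}$. Recall the Hermite expansion $L_{sh}=\sum_k s^kI_k(h)/k!$, in which $I_1(h)=(h,Y)$, terms of different degrees are orthogonal under $P_0$, and $E_0I_k(h)I_k(h')=k!\,(h,h')^k$ (Janson (1997), Chapter 3). Define

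$$W_h=\Big(1-\frac{\partial}{\partial s}\Big)\frac{L_{sh}-L_{-sh}}2\,\Big|_{s=1}=\sum_{k=3,5,\dots}\frac{1-k}{k!}\,I_k(h). \tag{2.4}$$

**Lemma 2.1.** Let $x\neq0$ and $r(V,x)<\infty$, and put $D=V-(Ax,Y)$. Then

$$\|x\|^2-r(V,x)\le 9\|Tx\|^2. \tag{2.5}$$

If $Tx\ne0$ and $h=Ax/\|Tx\|$, then also

$$\|x\|^2-r(V,x)\le 2\|Tx\|\,E_0(DW_h)-e^{-\|h\|^2/2}\|D\|_0^2. \tag{2.6}$$

Proof. Restrict $f$ to $\theta x$, $|\theta|\le1/\|Tx\|$. The target is $\theta\|x\|^2$ and the Fisher information is $\|Ax\|^2$. The squared cosine prior on this interval has information $\pi^2\|Tx\|^2$. The van Trees inequality (Gill and Levit (1995)) gives

$$r(V,x)\ge\frac{\|x\|^4}{\|Ax\|^2+\pi^2\|Tx\|^2}\ge\|x\|^2-(\pi^2-1)\|Tx\|^2 .$$

If $Tx=0$, the same bound follows by letting the interval grow. This proves (2.5).

At $f=\pm x/\|Tx\|$ the error of the MOR is $e_\pm=\|Tx\|\{(h,Y)\mp\|h\|^2\mp1\}$, with second moment $\|x\|^2$. By (2.4), $e_+L_h+e_-L_{-h}=-2\|Tx\|W_h$. Averaging the risks of $V$ at these two points gives

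$$r(V,x)\ge\|x\|^2-2\|Tx\|E_0(DW_h)+\tfrac12E_0\{D^2(L_h+L_{-h})\}.$$

Since $\frac12(L_h+L_{-h})\ge e^{-\|h\|^2/2}$, (2.6) follows. □

**Lemma 2.2.** For each $\tau$ there is a constant $C_\tau$, depending on nothing else, with the following properties. The map $h\mapsto W_h\in L^2(P_0)$ is $C_\tau$-Lipschitz on $\{\|h\|\le\tau\}$. If $h,h'$ are independent, identically distributed points of this ball, and $\Pi$ is an orthogonal projection of rank at most $p$ in $L^2(P_0)$, then

$$E\|\Pi W_h\|_0^2\le C_\tau\{p\,E(h,h')^6\}^{1/2}. \tag{2.7}$$

Proof. The first assertion follows from (2.4) and

$$\|I_k(h)-I_k(h')\|_0^2=k!\,\|h^{\otimes k}-h'^{\otimes k}\|^2\le k!\,k^2\tau^{2k-2}\|h-h'\|^2 .$$

Also by (2.4),

$$|E_0W_hW_{h'}|\le\sum_{k\ge3}\frac{(k-1)^2}{k!}|(h,h')|^k\le C_\tau|(h,h')|^3. \tag{2.8}$$

Let $\Sigma=E(W_h\otimes W_h)$, an operator on $L^2(P_0)$. The left side of (2.7) is $\operatorname{tr}(\Pi\Sigma)\le\sqrt p\,\|\Sigma\|_{HS}$, and $\|\Sigma\|_{HS}^2=E(E_0W_hW_{h'})^2$. Now apply (2.8). □

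**Theorem 2.1.** Assume (2.1) and (2.2), with Gaussian errors.

(a) Suppose that $H_1$ is infinite dimensional or that $A$ is not one-to-one. If $U$ is a plug-in estimator on a dense subspace $\mathcal L$ of $H_1$ and

$$r(U_\ell,\ell)\le r_0(\ell)\quad\text{for all }\ell\in\mathcal L, \tag{2.9}$$

then $U_\ell=\hat U_\ell$ almost surely for every $\ell\in\mathcal L$.

(b) Suppose that $H_1$ is finite dimensional and $A$ is one-to-one. Then some plug-in estimator on $H_1$, polynomial of degree three in the data, satisfies (2.9) with strict inequality outside a proper subspace.

Proof. (a) If $\ell_j\to\ell$ with $\ell_j\in\mathcal L$, then (2.9) shows that $U_{\ell_j}$ is Cauchy in $L^2(P_f)$ whenever $\|Tf\|\le1$. The limit does not depend on $f$, because the $P_f$ are equivalent. Linearity and (2.9) pass to the limit, so we may take $\mathcal L=H_1$.

The map $x\mapsto D_x=U_x-(Ax,Y)\in L^2(P_0)$ is linear. If $\|Tx\|=1$ and $\Pi$ is an orthogonal projection whose range contains $D_x$, then (2.6) and (2.9) give

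$$\|D_x\|_0\le2e^{\|Ax\|^2/2}\|\Pi W_{Ax}\|_0 . \tag{2.10}$$

Fix $v$ with $\|v\|=1$. We must show that $D_v=0$.

Suppose first that $Az=0$ for some $z\ne0$. Then $Tz\ne0$, and (2.10) gives $D_z=0$. Apply (2.10), with $\Pi$ the identity, to $x=(v+tz)/\|T(v+tz)\|$. As $t\to\infty$, the right side is $O(t^{-3})$ by (2.8). The left side equals $\|D_v\|_0/\|T(v+tz)\|$. Hence $D_v=0$.

Suppose next that $H_1$ is infinite dimensional. By (2.2) and the open mapping theorem, there is a $\kappa$ such that $\|Az\|\le\kappa\|Tz\|$ on the orthogonal complement of $\ker T$. This complement is infinite dimensional. For $n\ge2$ put $v_0=n^{-1/4}v$. Choose $v_1,\dots,v_n$ successively in the complement, each doubly orthogonal to all the earlier vectors including $v_0$, with

$$\|Tv_i\|^2=(1-\|Tv_0\|^2)/n .$$

This is possible because each step imposes finitely many linear conditions.

Let $x=\sum_{i=0}^n\xi_iv_i$ with independent random signs $\xi_i$, and let $x'$ be an independent copy. Then $\|Tx\|=1$, $\|Ax\|^2\le1+\kappa^2$, and $(Ax,Ax')=\sum\xi_i\xi_i'\|Av_i\|^2$. Khintchine's inequality gives

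$$E(Ax,Ax')^6\le15\Big(\sum_i\|Av_i\|^4\Big)^3\le15(1+\kappa^4)^3n^{-3}.$$

Let $\Pi$ project onto the span of $D_{v_0},\dots,D_{v_n}$. By (2.10) and (2.7),

$$n^{-1/2}\|D_v\|_0^2\le\sum_{i=0}^n\|D_{v_i}\|_0^2=E\|D_x\|_0^2\le C/n,$$

where $C$ depends only on $\kappa$. Letting $n\to\infty$ gives $D_v=0$.

(b) Suppose first that $T$ is one-to-one. In suitable coordinates the model has a sufficient statistic $y\sim N(f,I)$. Replacing monomials by products of Hermite polynomials, we obtain a cubic polynomial $B_x(y)$, linear in $x$, with

$$E_fB_x=\langle Tx,Tf\rangle_2\|Tf\|^2 .$$

Put $U_x=(Ax,Y)-\eta B_x$, and let $e$ be the error in (2.3). On the compact set $\|Tx\|=1$, $\|Tf\|\le1$,

$$\|x\|^2-E_f(U_x-[x,f])^2=\{1-\langle Tx,Tf\rangle_2^2\}+2\eta E_f(eB_x)-\eta^2E_fB_x^2 .$$

The term in braces is nonnegative and vanishes only at $f=\pm x$. At $f=\theta x$ we have $E_fB_x=\theta^3$, and differentiating in $\theta$ gives $E_f\{(Ax,\varepsilon)B_x\}=3\theta^2$. Thus $E_f(eB_x)=2$ at $f=\pm x$.

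For small $\eta>0$, the displayed expression is therefore positive where $E_f(eB_x)>1$. It is also positive on the remaining compact set, where the term in braces is bounded away from zero. Hence $r(U_x,x)<\|x\|^2$ for all $x\ne0$.

In general, write $x=z+v$ with $z\in\ker T$ and $v\in(\ker T)^\perp$. These two subspaces are doubly orthogonal, and the second is nonzero. Construct $U_v$ as above on the second, and put $U_x=(Az,Y)+U_v$. The two errors are independent and the first has mean zero. Therefore $r(U_x,x)=\|z\|^2+r(U_v,v)\le\|x\|^2$, strictly if $v\ne0$. □

We turn to smaller spaces of functionals. Say that a plug-in estimator *gains $\gamma$ on $\mathcal L$* if

$$r(U_\ell,\ell)\le(1-\gamma)\,r_0(\ell)\quad\text{for all }\ell\in\mathcal L .$$

If $\gamma>0$, then $T$ and $A$ are one-to-one on $\mathcal L$ in the labelling (2.3), by (2.5) and (2.6). Two reductions will be used.

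First, let $v_1,\dots,v_m\in\mathcal L$ be doubly orthogonal with $\|Av_i\|=1$, and put $a_i=\|Tv_i\|^2$. Restrict $f$ to $\sum f_iv_i$. The vector $y$ with coordinates $(Av_i,Y)$ is then sufficient and has law $N(f,I_m)$. The functional $w\cdot f$ is labelled by $\sum w_iv_i/(1+a_i)$. Conditioning on $y$ turns a gain of $\gamma$ into an estimator $\tilde f(y)\in\mathbb R^m$ with

$$E_f\{w\cdot(\tilde f-f)\}^2\le(1-\gamma)\sum_i\frac{w_i^2}{1+a_i}\quad\text{for all }w,\text{ whenever }\sum_i a_if_i^2\le1. \tag{2.11}$$

Second, we use the classical averaging over rotations (compare Marchand (1993) for total squared error). The average of $O^{\mathsf T}\tilde f(Oy)$ over orthogonal matrices $O$ has the form $q(|y|^2)y$. Put $\lambda=|f|^2$, and let $E_k$ and $p_k$ denote expectation and density for the noncentral $\chi^2_{m+k}(\lambda)$ law. We use the identities

$$E\,g(|y|^2)y=f\,E_2g,\qquad E\,g(|y|^2)yy^{\mathsf T}=I\,E_2g+ff^{\mathsf T}E_4g$$

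(Judge and Bock (1978), Appendix B). They show that the mean squared error matrix of $q(|y|^2)y$ has the eigenvalue $E_2q^2$ on $f^\perp$, and in the direction of $f$ the eigenvalue

$$R=E_2q^2+\lambda(E_4q^2-2E_2q+1). \tag{2.12}$$

The noncentral law is a Poisson$(\lambda/2)$ mixture of the central laws with $m+k+2j$ degrees of freedom. Consequently

$$\frac{d}{d\lambda}E_2g=\tfrac12(E_4g-E_2g),\qquad \int\frac{p_2^2}{p_4}\le1+\frac2m. \tag{2.13}$$

For the inequality, the $j$th pair of central densities gives $(m+2j+2)/(m+2j)$, and $(a,b)\mapsto a^2/b$ is jointly convex.

**Lemma 2.3.** If a plug-in estimator gains $\gamma>0$ on an $n$-dimensional space $\mathcal L$, then some nonzero $x\in\mathcal L$ satisfies $\gamma\le4\|Ax\|^2/(n\|Tx\|^2)$.

Proof. We pass to a spherical section of the ellipsoid. Take a doubly orthogonal basis $x_1,\dots,x_n$ of unit vectors, ordered by $\|Ax_i\|$, and put $m=\lceil n/2\rceil$. For each $i\le m$, the span of $x_i$ and $x_{n+1-i}$ contains a unit vector whose image under $A$ has norm $\|Ax_m\|$. These $m$ vectors are doubly orthogonal. After rescaling them we obtain (2.11) with all $a_i=1/\lambda$, where $\lambda=\|Ax_m\|^2/\|Tx_m\|^2$.

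By Jensen's inequality the rotation average also satisfies (2.11). Hence $R\le(1-\gamma)\lambda/(1+\lambda)$ at $|f|^2=\lambda$.

Put $t=E_2q$ and $\theta=m/(m+2)$. By the Cauchy–Schwarz inequality and (2.13), $E_2q^2\ge t^2$ and $E_4q^2\ge\theta t^2$. Therefore

$$R\ge(1+\lambda\theta)t^2-2\lambda t+\lambda\ge\frac{\lambda}{1+\lambda\theta}\Big(1-\frac{2\lambda}{m+2}\Big).$$

Since $\theta<1$ and $\gamma\le1$, it follows that $\gamma\le2\lambda/(m+2)\le4\lambda/n$. □

Let $\gamma_n$ be the supremum of the gains over all models (2.1)–(2.2), all $n$-dimensional $\mathcal L$, and all plug-in estimators. Thus $1/(1-\gamma_1)$ is the Ibragimov–Khas'minskii constant.

For a function $\varphi$ on the line and a standard normal $Z$, put

$$M(u)=E\varphi(u+Z),\qquad \Gamma_\varphi(u)=2M(u)+4uM'(u)-u\,E\varphi(u+Z)^2 .$$

Define

$$c^*=\frac1{\sqrt2}\,\sup_{b>0}\,\sup_\varphi\Big\{\min_{0\le u\le b}\Gamma_\varphi(u)-\frac1b\Big\}, \tag{2.14}$$

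where $\varphi$ ranges over smooth functions of compact support.

The inner supremum is unchanged if $\varphi$ is only required to be square integrable for $N(0,1)$ and $N(b,1)$. Indeed, $M'(u)=E\,Z\varphi(u+Z)$, and for $0\le u\le b$ the $N(u,1)$ density is at most a constant times the sum of those two densities. So $L^2$ approximation of $\varphi$ gives uniform approximation of $\Gamma_\varphi$.

We also need Lévy's inequality (Ledoux (2001)). If $g$ is $L$-Lipschitz on the unit sphere of $\mathbb R^n$, then under the uniform distribution, for $t>0$ and an absolute constant $c_0>0$,

$$\Pr\{g\ge Eg+t\}\le2\exp(-c_0nt^2/L^2). \tag{2.15}$$

**Theorem 2.2.** Assume (2.1) and (2.2), with Gaussian errors. Every plug-in estimator on an $n$-dimensional space $\mathcal L$ satisfies

$$\sup_{0\ne\ell\in\mathcal L}\frac{r(U_\ell,\ell)}{r_0(\ell)}\ge1-\frac6{\sqrt n}. \tag{2.16}$$

In particular, on any infinite dimensional $\mathcal L$, the MOR exactly minimizes the left side among all plug-in estimators. Moreover,

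$$\lim_{n\to\infty}\sqrt n\,\gamma_n=c^*,\qquad \sqrt{3/2}\le c^*\le6 .$$

Proof. Suppose the gain is $\gamma>0$, and take $x$ from Lemma 2.3 with $\|x\|=1$. By (2.5), $\gamma\le9\|Tx\|^2$. Multiplying the two bounds gives $\gamma^2\le36/n$, which proves (2.16). Letting $n\to\infty$ gives the assertion about infinite dimensional $\mathcal L$.

For $\varphi(z)=\sqrt3+3z/2$ we have

$$\Gamma_\varphi(u)=2\sqrt3+u\{27/4-(\sqrt3+3u/2)^2\}\ge2\sqrt3\qquad(0\le u\le1/\sqrt3).$$

Hence $c^*\ge\sqrt{3/2}$. The bound $c^*\le6$ will follow from (2.16) once the limit is identified.

In dimension $m$, write $s=\sqrt{2m}$, $\lambda=us$, $q=1-\psi/s$ and $\mu(u)=E_2\psi$. By (2.12) and (2.13),

$$\begin{aligned}s(1-E_2q^2)&=2\mu-E_2\psi^2/s,\\ s(1-R)&=2\mu+4u\mu'-uE_4\psi^2-E_2\psi^2/s .\end{aligned} \tag{2.17}$$

If $X\sim\chi^2_{m+k}(us)$ with $k$ fixed, the density of $(X-m)/s$ converges uniformly to that of $N(u,1)$, uniformly for bounded $u$. To see this, write $X$ as a central $\chi^2_{m+k-1}$ variable plus an independent $(\sqrt{us}+Z)^2$. The local limit theorem applies to the first term, and the second divided by $s$ tends to $u$ in probability.

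*Step 1: $\liminf\sqrt n\,\gamma_n\ge c^*$.* Fix $b$ and a smooth $\varphi$ of compact support, and let $\nu=\min_{[0,b]}\Gamma_\varphi$. Integrating $(4\sqrt u\,M)'\ge\nu/\sqrt u$ from zero shows that $2M\ge\nu$ on $[0,b]$.

Take $m=n$, the model $y\sim N(f,I_n)$ with $|f|^2\le bs$, and $\psi(X)=\varphi((X-m)/s)$. Passing from $E_2$ to $E_4$ adds an independent $\chi_2^2$ variable to $X$. So (2.13) and Taylor's formula give $\mu'=E_2\varphi'((X-m)/s)+O(1/s)$.

The two expressions in (2.17) therefore converge to $2M$ and $\Gamma_\varphi$, uniformly on $[0,b]$. Every functional $w\cdot f$ with $|w|=1$ thus has maximum risk at most $1-(\nu-o(1))/s$. For the MOR this risk is $bs/(1+bs)=1-(1/b+o(1))/s$. The gain is at least $(\nu-1/b-o(1))/\sqrt{2n}$, as required.

*Step 2: reduction of the converse to a ball.* Suppose that $c/\sqrt n$ is gained along a sequence of $n$, where $c>0$. Fix $0<\eta<c/4$ and a doubly orthogonal basis of $\mathcal L$.

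If $n'$ of the basis vectors satisfy $\|Av\|^2\le\eta\sqrt n\|Tv\|^2$, then Lemma 2.3, applied to their span, gives $n'\le4\eta n/c$. Discard them. The remaining $m\ge(1-4\eta/c)n$ vectors give (2.11) with $\gamma=c/\sqrt n$ and

$$c/9\le\sqrt n\,a_i\le1/\eta,$$

the lower bound coming from (2.5). Let $\bar a$ be the mean of the $a_i$. Pass to a subsequence on which $s\bar a\to1/b_0\in(0,\infty)$, and fix $0<b<b_0$.

Replace $\tilde f$ by $y$ on the event $|\tilde f-y|>m^2$. For $f$ in the ellipsoid, $E|\tilde f-y|^2\le4m$, so this event has probability at most $4m^{-3}$. By the Cauchy–Schwarz inequality, the risk in any unit direction increases by $O(m^{-3/2})$. For arbitrary $f$, that risk is now at most $(1+m^2)^2$.

Let $w$ be uniform on the unit sphere. The function $s\sum a_iw_i^2$ has bounded Lipschitz constant, and its mean tends to $1/b_0<1/b$. By (2.15), the points $\sqrt{us}\,w$, $0\le u\le b$, all lie in the ellipsoid except with exponentially small probability. By Jensen's inequality, the rotation average of the modified estimator therefore satisfies

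$$R\le(1-c/\sqrt n)\{1-\bar a+O(1/n)\}+o(1/s),$$

uniformly for $0\le u\le b$. It also satisfies $|\psi(X)|\le sm^2/\sqrt X$, so $\mu$ is smooth on $[0,b]$. From (2.17), uniformly on this interval,

$$2\mu+4u\mu'-uE_4\psi^2\ge\nu-o(1),\qquad \nu=c\sqrt{2(1-4\eta/c)}+1/b_0 . \tag{2.18}$$

*Step 3: passage to the limit.* Put $J=(E_4\psi^2)^{1/2}$. By (2.13), $|E_4\psi-E_2\psi|\le\sqrt{2/m}\,J$, $|\mu'|\le J$ and $|\mu|\le2J$. Since $\nu>0$, (2.18) gives $J\le4+4/u$ for large $m$.

By the convergence of densities, the functions $z\mapsto\psi(m+sz)$ are bounded in $L^2$ of each bounded interval. A subsequence converges weakly on every such interval to a function $\varphi$. For $0<u\le b$ we then have

$$E\varphi(u+Z)^2\le\liminf E_4\psi^2,\qquad \mu(u)\to M(u).$$

The first statement is weak lower semicontinuity. For the second, the tails are controlled by the bound on $J$ and the Cauchy–Schwarz inequality. In particular, $M(u)$ and $E\varphi(u+Z)^2$ are finite, and hence smooth, on $(0,b)$.

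Dividing (2.18) by $\sqrt u$ gives

$$(4\sqrt u\,\mu)'\ge(\nu-o(1))/\sqrt u+\sqrt u\,E_4\psi^2 .$$

Integrating from zero and passing to the limit gives $2M\ge\nu$ on $(0,b)$. Integrating over arbitrary compact subintervals and using Fatou's lemma gives $\Gamma_\varphi\ge\nu$ there.

For small $\alpha>0$, the shifted function $\varphi_\alpha=\varphi(\cdot+\alpha)$ is square integrable for $N(0,1)$ and $N(b-2\alpha,1)$. For $0\le u\le b-2\alpha$,

$$\Gamma_{\varphi_\alpha}(u)=\frac{u}{u+\alpha}\Gamma_\varphi(u+\alpha)+\frac{\alpha}{u+\alpha}\,2M(u+\alpha)\ge\nu .$$

Thus $\nu-1/(b-2\alpha)\le\sqrt2\,c^*$. Letting $\alpha\downarrow0$ and $b\uparrow b_0$ yields $c\sqrt{1-4\eta/c}\le c^*$. Letting $\eta\downarrow0$ gives $c\le c^*$. □

**Example 1.** Smoothing splines and robust regression on a process.

Let $H_1$ be the second order Sobolev space on $[0,1]$ and $Tf=f''$. Observe $f$ at finitely many points, at least two of them distinct, with independent normal errors. Alternatively, observe it on $[0,1]$ with first order autoregressive Gaussian errors, as in Example 2 of Li (1982).

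The point evaluations are linearly independent and span a dense subspace of $H_1$. Any family of statistics $\tilde f(t)$, $0\le t\le1$, therefore defines a plug-in estimator on this subspace. Suppose that $\tilde f(t)\ne\hat f(t)$ with positive probability for even one $t$. By Theorem 2.1(a), $\tilde f$ has strictly larger maximum risk than $\hat f$ for some finite combination $\sum c_if(t_i)$. This applies in particular to a curve assembled from pointwise nonlinear improvements.

**Example 2.** Models in which the regularized curve does not exist.

Li (1982) found that the penalized criterion may have no minimizer in $H_1$, for instance with second order autoregressive errors. Theorem 2.1 shows that no nonlinear procedure can replace it. For infinite dimensional $H_1$, *an $H_1$-valued estimator satisfying (2.9) on all of $H_1$ exists if and only if $A$ is Hilbert–Schmidt.*

Indeed, such an estimator must satisfy $\langle\ell,\tilde f\rangle_1=\hat U_\ell$ for every $\ell$. It is then a Gaussian element of $H_1$ with covariance $\sigma^2Q^{-1}A^*AQ^{-1}$, which must have finite trace. Conversely, suppose $A$ is Hilbert–Schmidt and let $\{e_i\}$ be an orthonormal basis of $H_3$. Then $\sum_i(e_i,Y)Q^{-1}A^*e_i$ converges almost surely in $H_1$ and is the required estimator.

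Theorem 2.2 concerns the worst functional in $\mathcal L$. Our last theorem concerns almost all of them, and it admits more competitors. Note that $r_0^{1/2}$ is a Euclidean norm on any finite dimensional $\mathcal L$.

**Theorem 2.3.** For each $\gamma\in(0,1)$ there is a $c>0$, depending only on $\gamma$, with the following property. Assume (2.1) and (2.2), with Gaussian errors. Let $\mathcal L$ have dimension $n$, and let $S_1,\dots,S_p$ be any statistics, with $p\le cn^3$. Then for all $\ell$ in the sphere $\{\ell\in\mathcal L:r_0(\ell)=1\}$, outside a set of uniform probability at most $2e^{-cn}$,

$$r\Big((e,Y)+\sum_i b_iS_i,\ \ell\Big)>(1-\gamma)\,r_0(\ell)\quad\text{for all }e\in H_3,\ b\in\mathbb R^p .$$

In particular, if $n^2\ge1/c$, a plug-in estimator reduces the maximum risk by the fraction $\gamma$ on a proportion at most $2e^{-cn}$ of this sphere.

Proof. Let $\mathcal G\subset L^2(P_0)$ be the closed subspace of linear statistics. Let $\mathcal S$ consist of the combinations of the $S_i$ that lie in $L^2(P_0)$; other combinations have infinite risk. Let $\Pi$ project onto the orthogonal complement of $\mathcal G$ in $\mathcal G+\mathcal S$. Its rank is at most $p$. On the unit sphere of $\mathcal L$ define

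$$h(x)=\frac{Ax}{\max(\|Tx\|,a)},\qquad g(x)=\|\Pi W_{h(x)}\|_0,\qquad a=\frac{\sqrt\gamma}3 .$$

Suppose that an estimator of the stated form has maximum risk at most $1-\gamma$ at $x$. By (2.5), $\|Tx\|\ge a$. The difference $D$ of Lemma 2.1 lies in $\mathcal G+\mathcal S$, and $W_h\perp\mathcal G$ by (2.4). Since $\|Tx\|\le1$ and $\|h(x)\|\le1/a$, (2.6) gives

$$\gamma\le2\|D\|_0\,g(x)-e^{-1/(2a^2)}\|D\|_0^2\le e^{1/(2a^2)}g(x)^2 .$$

Thus $g(x)\ge t$, where $t=\sqrt\gamma\,e^{-1/(4a^2)}$.

Let $x,x'$ be independent and uniform on the sphere. Given $x'$, the quantity $(Ax,Ax')$ is a linear function of $x$ of norm at most one. Hence

$$E(h(x),h(x'))^6\le15a^{-12}n^{-3}.$$

By (2.7), $Eg^2\le C(p/n^3)^{1/2}$, with $C$ depending only on $\gamma$. So $Eg\le t/2$ if $c$ is small enough.

The map $h$ is $(a^{-1}+a^{-2})$-Lipschitz. By Lemma 2.2, $g$ has a Lipschitz constant depending only on $\gamma$. After decreasing $c$ if necessary, (2.15) gives $\Pr\{g\ge t\}\le2e^{-cn}$.

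For the last assertion, take $S_i=U_{\ell_i}$ for a basis $\ell_1,\dots,\ell_n$ of $\mathcal L$. □

**Remark 1.** For small $\gamma$, the order $n^3$ cannot be increased. Take $Y\sim N(f,I_n)$ with $|f|\le1$. Theorem 2.1(b) in dimension one gives a cubic polynomial $P$ and a number $\gamma_0>0$, both independent of $n$, such that $P(w\cdot Y)$ has maximum risk at most $(1-\gamma_0)r_0(w)$ for every unit vector $w$. All these estimators lie in the span of $\binom{n+3}{3}$ monomials.

**Remark 2.** Li specifies only the mean and covariance of the errors, and the risk of the MOR depends on nothing else. Theorem 2.1(a), inequality (2.16) and Theorem 2.3 therefore remain true if the maximum risk is also taken over all error laws with the given moments. "Almost surely" then refers to the Gaussian law.

For one fixed non-Gaussian law, uniqueness can fail. Let $Y=f_1+\varepsilon$, where $\varepsilon$ is a random sign and $f_1^2+f_2^2\le1/4$. The estimator $(Y-\operatorname{sign}Y,\,0)$ has maximum risk $\ell_2^2/4$, whereas $r_0(\ell)=\ell_1^2/5+\ell_2^2/4$.

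## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 930–945.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". Ann. Statist. 31, 1033–1053.

Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). J. Amer. Statist. Assoc. 70, 417–427.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1416–1437.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 1029–1054.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

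Ibragimov, I. A. and Khas'minskii, R. Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. Theory Probab. Appl. 29, 18–32.

Janson, S. (1997). Gaussian Hilbert Spaces. Cambridge University Press, Cambridge.

Judge, G. G. and Bock, M. E. (1978). The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics. North-Holland, Amsterdam.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. 46, 1603–1629.

Ledoux, M. (2001). The Concentration of Measure Phenomenon. American Mathematical Society, Providence.

Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. Ann. Statist. 10, 937–942. Numbering follows Technical Report 81-57, Purdue University.

Marchand, É. (1993). Estimation of a multivariate mean with constraints on the norm. Canad. J. Statist. 21, 359–366.

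Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. Ann. Statist. 52.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission 16, 120–133.

Sacks, J. and Strawderman, W. (1982). Improvements on linear minimax estimates. In Statistical Decision Theory and Related Topics III, Vol. 2, 287–304. Academic Press, New York.

Speckman, P. (1979). Minimax estimates of linear functionals in a Hilbert space. Unpublished manuscript.
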